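\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\AC}{\mathsf{AC}}
\newcommand{\OR}{\mathsf{OR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dbl}[1]{[\![\,#1\,]\!]}

\title{\Large Learning $\AC^0$ under Graphical Models:\\ Optimal Degree and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

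\begin{document}
\maketitle

\begin{abstract}
The quasipolynomial-time learner of Linial, Mansour, and Nisan (J.\ ACM 1993) rests on low-degree approximation of $\AC^0$ under the uniform distribution. Feng, Yang, Yu, and Zhang (arXiv 2026) obtained degree $\log^{O(d)}(n/\eps)$ for polynomial-size depth-$d$ circuits under the hard-core model with constant maximum degree $\Delta$ and fugacity $\lambda<1/(\Delta-1)$. Chandrasekaran, Gaitonde, Moitra, and Vasilyan (arXiv 2026) later matched the uniform-distribution bound for high-temperature Ising models.

We show that, for the hard-core model, low-degree approximation breaks down exactly at the tree uniqueness threshold $\lambda_c(\Delta)$. If $\lambda\le(1-\eta)\lambda_c(\Delta)$, then circuits of size $s$ have approximations of the optimal degree $O(\log^{d-1}s\cdot\log(1/\eps))$, with no dependence on $\Delta$. If $\lambda>\lambda_c(\Delta)$, then a monotone DNF can require degree $n^{\Omega(1)}$ even for constant error. We also prove the optimal degree bound for every spectrally independent graphical model of bounded degree, with any number of spins and arbitrary hard constraints. The upper bounds give agnostic learners that do not need to know the model.
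\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Linial, Mansour and Nisan~\cite{LMN93} proved that constant-depth circuits are close to low-degree polynomials under the uniform distribution, and so can be learned by regression. Let $\AC(d,s)$ be the class of $\{\pm1\}$-valued functions computed by unbounded fan-in circuits of depth $d$ and size $s$. By a theorem of Tal~\cite{Tal17}, squared error $\eps$ is achieved with degree
\begin{equation}\label{eq:lmn}
 r=O\big(\log^{d-1}(2s)\,\log(1/\eps)\big),
\end{equation}
and this is tight for fixed $d$. We ask how much dependence among the inputs this bound can tolerate. The inputs will be drawn from the Gibbs distribution $\mu$ of a graphical model on an $n$-vertex graph.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\centerline{\textbf{Agnostically learning $\AC(d,s)$ under $\mu$}}\smallskip
\textbf{Input:} independent examples $(x,y)$, where $x\sim\mu$ and $y\in\{\pm1\}$ is an arbitrary label.\\
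\textbf{Output:} with probability at least $0.9$, a hypothesis $h$ with\\
\centerline{$\Pr[h(x)\ne y]\le\min_{f\in\AC(d,s)}\Pr[f(x)\neq y]+\eps$.}}}
\end{center}

The usual realizable problem is the case $y=f(x)$. Chandrasekaran, Gaitonde, Moitra and Vasilyan~\cite{CGMV26a} solved it in quasipolynomial time under strong spatial mixing on graphs of polynomial growth. Feng, Yang, Yu and Zhang~\cite{FYYZ26} removed the growth assumption by means of local samplers. On graphs of constant maximum degree $\Delta$, they obtain degree $\log^{O(d)}(n/\eps)$ for the hard-core model with $\lambda<(1-\eta)/(\Delta-1)$, and for two-spin systems with weak soft constraints. A later paper of Chandrasekaran et al.~\cite{CGMV26b} uses localization schemes to reach~\eqref{eq:lmn} for a wide range of rapidly mixing Ising models. Its circuit theorem needs an interaction matrix of bounded operator norm, which excludes hard constraints.

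In this work we prove~\eqref{eq:lmn} in the presence of hard constraints, and we locate the point at which it stops being true.

\subsection{Our Results}

Write $\deg_\mu(f,\eps)$ for the least degree of a real polynomial $p$ with $\E_\mu(f-p)^2\le\eps$. Throughout, $\eps\in(0,1/2)$. The hard-core distribution with fugacity $\lambda>0$ gives each independent set $I$ of a graph probability proportional to $\lambda^{|I|}$. Its uniqueness threshold on the $\Delta$-regular tree is
\[
 \lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}\approx\frac e\Delta .
\]

\begin{theorem}[Learning under the hard-core model]\label{thm:hc}
Let $\eta\in(0,1)$. Let $G$ be an $n$-vertex graph of maximum degree at most $\Delta$, where $\Delta\ge3$ may grow with $n$, and let $\mu$ be the hard-core distribution on $G$ with $\lambda\le(1-\eta)\lambda_c(\Delta)$. Then every $f\in\AC(d,s)$ satisfies
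\[
 \deg_\mu(f,\eps)\le r=(2/\eta)^{O(1)}\cdot O_d\big(\log^{d-1}(2s)\log(1/\eps)\big),
\]
and $\AC(d,s)$ is agnostically learnable under $\mu$ with $n^{O(r)}$ samples and time. The hidden constants do not depend on $\Delta$, $\lambda$ or $\eta$.
\end{theorem}

This improves the hard-core theorem of~\cite{FYYZ26} in three ways. The fugacity reaches the uniqueness threshold. The maximum degree is unrestricted. Finally, for fixed $\eta$ the degree bound is~\eqref{eq:lmn}, which cannot be improved in general, because the uniform distribution is the hard-core model with $\lambda=1<\lambda_c(3)$ on an edgeless graph. The running time stays quasipolynomial even for $\eta=1/\poly(\log n)$.

The threshold cannot be improved either. In the next statement, the Ising model with edge activity $\beta$ gives weight $\beta$ to each monochromatic edge.

\begin{theorem}[Degree lower bound beyond uniqueness]\label{thm:lower}
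Fix $\Delta\ge3$, and consider either the hard-core model with a fixed $\lambda>\lambda_c(\Delta)$ or the zero-field Ising model with a fixed $0<\beta<(\Delta-2)/\Delta$. There is $c>0$ such that the following holds for all large $n$. There are an $n$-vertex graph of maximum degree at most $\Delta$, with Gibbs distribution $\mu$, and a monotone DNF $f\in\AC(2,n)$ such that
\[
 \E_\mu|f-p|\ge\frac1{36}\qquad\text{for every polynomial $p$ of degree at most $n^c$.}
\]
\end{theorem}

So the worst-case degree jumps from polylogarithmic to polynomial at $\lambda_c(\Delta)$, the point at which approximate counting becomes hard~\cite{Wei06,Sly10}. For the antiferromagnetic Ising model, Theorem~\ref{thm:lower} shows that the temperature range of~\cite{CGMV26b} is best possible. The theorem concerns polynomial approximation; it is not a hardness result for all learning algorithms. We leave open the critical case $\lambda=\lambda_c(\Delta)$.

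Next we consider general graphical models with $q$ spins. Here our only assumption, besides bounded degree, is spectral independence (Definition~\ref{def:si}).

\begin{theorem}[Learning under spectral independence]\label{thm:si}
Let $\mu$ be a $\kappa$-spectrally independent Gibbs distribution on $[q]^V$, on an $n$-vertex graph of maximum degree at most $\Delta$, where $\Delta\ge1$. Then every $f\in\AC(d,s)$ satisfies
\[
 \deg_\mu(f,\eps)\le r=(1+\kappa)(16\Delta)^{1+\kappa}\cdot O_d\big(\log^{d-1}(2s)\log(1/\eps)\big),
\]
and $\AC(d,s)$ is agnostically learnable under $\mu$ with $(qn)^{O(r)}$ samples and time.
\end{theorem}

The model may have hard constraints and higher-order interactions. Its marginals may be arbitrarily small, and its Glauber dynamics need not be irreducible.

\begin{corollary}[Learning under bounded-degree spin systems]\label{cor:models}
Fix $\Delta\ge3$, $d$, and the parameters of one of the following models. On every graph of maximum degree at most $\Delta$, the class $\AC(d,s)$ has approximations of degree~\eqref{eq:lmn} and is agnostically learnable in time $n^{O(r)}$:
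\begin{enumerate}
\item uniform proper $q$-colorings with $q>11\Delta/6$;
\item the monomer--dimer model at any fugacity;
\item antiferromagnetic two-spin systems that are up-to-$\Delta$ unique with a positive gap, in the sense of~\cite{CLV20};
\item the soft-constraint systems of~\cite{FYYZ26}, that is, two-spin systems with arbitrary fields whose edge weights lie in $[1-\frac{1-\eta}{2\Delta},1]$.
\end{enumerate}
\end{corollary}

Thus Theorem~\ref{thm:hc} and Corollary~\ref{cor:models} strengthen every application in~\cite{FYYZ26}. On particular graphs we can also pass the worst-case threshold.

\begin{theorem}[Learning under an eigenvalue condition]\label{thm:eig}
Let $G$ have maximum degree at most $\Delta$ and least adjacency eigenvalue at least $-1-\alpha$, where $\Delta\ge1$ and $\alpha\ge0$. If $\lambda\alpha\le1-\eta$, then the conclusions of Theorem~\ref{thm:hc} hold with
\[
 r=\frac{1+\lambda\Delta}{\eta}\cdot O_d\big(\log^{d-1}(2s)\log(1/\eps)\big).
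\]
\end{theorem}

A random $\Delta$-regular graph has least eigenvalue at least $-2\sqrt{\Delta-1}-o(1)$ with high probability~\cite{Fri08}. On such graphs Theorem~\ref{thm:eig} covers every fixed $\lambda<1/(2\sqrt{\Delta-1}-1)$.

\subsection{Related Work}

\paragraph{Learning under Gibbs distributions.}
The subject goes back to Kanade and Mossel~\cite{KM15}. The work closest to our upper bounds is~\cite{CGMV26b}. Following ideas of Klartag and Putterman~\cite{KP23}, it shows that a function orthogonal to low-degree polynomials decays exponentially under random erasures, provided that every pinning satisfies a Poincar\'e inequality. The rate is optimal for bounded-degree models, among others. Its circuit theorem~\cite[Theorem~8.6]{CGMV26b} pairs this decay with an inverse-noise bound for circuits, using the Hubbard--Stratonovich decomposition of an Ising model into product measures. The last item of Corollary~\ref{cor:models}, and the case of soft constraints in the third, concern Ising models and already follow from that work. For the hard-core model with constant $\Delta$, one could combine their decay theorem with a bound on average sensitivity, but the degree would then grow like $1/\eps$.

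We take from~\cite{CGMV26b} both the link between localization and degree and the pairing argument. Our decay estimate (Theorem~\ref{thm:decay}) extends their approach from erasures to thinning; specialized to erasures, it is a version of their general decay theorem. This extension and the two circuit estimates (Lemmas~\ref{lem:hcmoment} and~\ref{lem:weighted}) are the new ingredients of our upper bounds. We do not treat the dense Ising models covered by~\cite{CGMV26b}.

\paragraph{Sampling and spectral independence.}
Spectral independence was introduced in~\cite{ALO20}, and the use of a random vertex set that breaks into small components follows~\cite{CLV21}. Thinning is the first half of a step of the field dynamics~\cite{CFYZ21,CE22}. The eigenvalue condition in Theorem~\ref{thm:eig} comes from work on rapid mixing~\cite{CCC25,GJM26}. Exact local samplers are now known throughout the uniqueness regime~\cite{LWYZ26}; our proofs do not use samplers.

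\paragraph{Lower bounds.}
Feldman and Kothari~\cite{FK15} showed that disjunctions need degree $\Omega(\sqrt n)$ under a certain symmetric distribution. Circuits were embedded in Markov random fields in~\cite{BMV08}, and Risteski and Vuong~\cite{RV26} proved a phase transition for the different problem of learning to sample Ising models. We use the phase gadgets of~\cite{Sly10,GSV16,CGG16}. Our way of hiding a computation from low-degree polynomials draws on randomized branching programs~\cite{Bar89,Kil88}, private circuits~\cite{ISW03} and bounded indistinguishability~\cite{BIVW16}. We know of no earlier polynomial degree lower bound for $\AC^0$ under the hard-core or Ising model.

\section{Technical Overview}

Let $g$ be the residual of $f$ after orthogonal projection in $L^2(\mu)$ onto polynomials of degree at most $r$. Suppose that $Y$ is a noisy observation of $X\sim\mu$, and that $v(Y)$ is an unbiased estimator of $f(X)$. Then
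\begin{equation}\label{eq:pairing}
 \norm g^2=\ip fg=\E\big[v(Y)\,\E[g(X)\mid Y]\big]\le\norm{v(Y)}\cdot\norm{\E[g(X)\mid Y]} .
\end{equation}
We therefore look for an observation that says almost nothing about $g$, yet from which a circuit can be estimated with small variance.

\subsection{Decay under Thinning}

View $X$ as a set, and let $Y_t$ keep each of its elements with probability $t$. Put $F(t)=\norm{\E[g(X)\mid Y_t]}^2$. Orthogonality forces $F$ to vanish to order $r+1$ at $t=0$. We show that the local exponent $tF'(t)/F(t)$ decreases at a rate bounded by the correlations of $X$ given $Y_t$. In the hard-core model this conditional law is again a hard-core model, with fugacity $(1-t)\lambda$. Its correlations vanish as $t\to1$, uniformly in $\Delta$, and so $F(t)\le t^{\Omega(r)}\norm g^2$.

\subsection{Estimating a Circuit from the Observation}

For the hard-core model we evaluate the multilinear extension of $f$ at $Y_t/t$. The variance of this estimator involves only derivatives of $f$ along occupied vertices. We bound them by writing $\mu$ as a mixture of uniform distributions on subcubes, in which any $k$ occupied vertices are all free with probability $\Omega(1)^k$.

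For general hard constraints there may be no such subcubes. Instead we pin the complement of a sparse random set, which leaves a product distribution over its components. Tal's bound controls how many components a typical Efron--Stein term involves, whereas we need to control how many vertices it involves. Comparing two densities of the random set converts one bound into the other without a logarithmic loss.

\subsection{Hiding a Hard Distribution in the Phases}

Above the threshold, the phases of suitable gadgets can simulate a uniformly random solution of any system of local constraints. We want these solutions to carry a distribution under which $\OR$ has large degree. A direct encoding does not suffice, since the polynomial also sees the auxiliary variables, and one of them may reveal the answer. We spread the computation over a grid of random group elements, so that any $k$ variables reveal at most $k$ input bits.

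\section{Preliminaries}

\subsection{Graphical Models}

Let $G=(V,E)$ and $n=|V|$. For $S\subseteq V$, let $N(S)$ be the set of vertices outside $S$ with a neighbor in $S$, and let $\comp(S)$ be the set of connected components of $G[S]$. We identify subsets of $V$ with points of $\{0,1\}^V$, and write $S+i$ and $S-i$ for adding and removing an element.

\begin{definition}[Graphical model]
A Gibbs distribution on $G$ is a distribution on $[q]^V$ of the form $\mu(x)\propto\prod_K\phi_K(x_K)$, where $K$ ranges over the cliques of $G$ and each $\phi_K$ is nonnegative.
\end{definition}

A clique meets at most one component of $G[R]$. Hence, given $x_{V\setminus R}$, the blocks $x_C$ for $C\in\comp(R)$ are independent. A \emph{pinning} of $\mu$ is its conditional law given an assignment, of positive probability, to some set of vertices.

\begin{definition}[Spectral independence]\label{def:si}
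Let $\kappa\ge0$. The distribution $\mu$ is \emph{$\kappa$-spectrally independent} if, for every pinning $\nu$ and all functions $a_v:[q]\to\R$,
\[
 \Var_\nu\Big(\sum_va_v(x_v)\Big)\le(1+\kappa)\sum_v\Var_\nu\big(a_v(x_v)\big).
\]
\end{definition}

This is the variational form of the usual definition, which asks that the influence matrix of each pinning, with zero diagonal, have largest eigenvalue at most $\kappa$.

\subsection{Low-Degree Approximation of Circuits and Learning Algorithm}

A function on $[q]^V$ has \emph{degree} at most $r$ if it is a sum of functions of at most $r$ coordinates each. Let $\mathcal P_r$ be the space of such functions. For $q=2$ this is the usual degree. As in~\cite{FYYZ26}, a circuit over a non-Boolean product space takes as inputs arbitrary predicates of single coordinates.

\begin{theorem}[\cite{Tal17}]\label{thm:tal}
There is $C_d\ge1$, depending only on $d$, such that the following holds with $B=C_d\log_2^{d-1}(2s)$. Under the uniform distribution on the Boolean cube, every $h\in\AC(d,s)$ satisfies $\sum_{|T|\ge k}\widehat h(T)^2\le2\cdot2^{-k/B}$ for all $k$.
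\end{theorem}

From now on we fix $d$ and $s$, take $B$ as above, and put $\gamma=1/(10B)$. On a product probability space, write $f=\sum_Sf_S$ for the Efron--Stein decomposition~\cite[Chapter~8]{OD14}.

\begin{lemma}[Exponential moments]\label{lem:product}
Every $h\in\AC(d,s)$ on the uniform Boolean cube satisfies $\sum_T(1+2\gamma)^{|T|}\widehat h(T)^2\le2$. Every $f\in\AC(d,s)$ on a finite product probability space satisfies $\sum_S(1+\gamma)^{|S|}\norm{f_S}^2\le2$.
\end{lemma}

\begin{proof}
We have $(1+2\gamma)^j=1+2\gamma\sum_{k=1}^j(1+2\gamma)^{k-1}$. By Theorem~\ref{thm:tal}, the first sum is at most
\[
 1+4\gamma\sum_{k\ge1}e^{-k(\ln2-0.2)/B}\le1+\frac{0.4}{\ln2-0.2}<2 .
\]
For the second, we use the selector reduction of~\cite[Section~4]{FYYZ26} (see also~\cite{BOW10}). Let $Z$ be a pair of independent samples, and let $f^Z(y)$ evaluate $f$ at the point whose $i$th coordinate comes from the sample selected by the bit $y_i$. Then $f^Z\in\AC(d,s)$, and the selector identity proved there gives
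\[
 \E_Z\sum_{|T|=k}\widehat{f^Z}(T)^2=\sum_S\norm{f_S}^2\Pr[\mathrm{Bin}(|S|,1/2)=k].
\]
Multiply by $(1+2\gamma)^k$, sum over $k$, and apply the first claim.
\end{proof}

All of our learning statements follow from degree bounds through $L^1$ regression.

\begin{theorem}[\cite{KKMS08}]\label{thm:kkms}
Let $\mu$ be any distribution on $[q]^n$, and suppose that $\deg_\mu(f,\eps^2/4)\le r$ for every $f$ in a class $\mathcal F$ of Boolean functions. Then $L^1$ regression over $\mathcal P_r$ agnostically learns $\mathcal F$ under $\mu$ to excess error $\eps$, with $\poly((qn)^r,1/\eps)$ samples and time.
\end{theorem}

\section{Decay of High-Degree Functions under Thinning}

In this section $\mu$ is any distribution on subsets of a finite set $U$. Let $X\sim\mu$, and let $Y_t$ keep each element of $X$ independently with probability $t$.

\begin{condition}[Stability under thinning]\label{cond:stable}
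Let $\kappa:[0,1]\to[0,\infty)$ be bounded and measurable. For every $t\in(0,1)$ and every possible value $S$ of $Y_t$, the law $\nu$ of $X\setminus S$ given $Y_t=S$ satisfies
\[
 \Var_{I\sim\nu}\Big(\sum_{i\in I}a_i\Big)\le(1+\kappa(t))\,\E_{I\sim\nu}\sum_{i\in I}a_i^2\qquad\text{for all }a\in\R^U.
\]
In this case we write $\omega(t)=\exp\big(-\int_0^t\frac{\kappa(u)}{1-u}\,du\big)$.
\end{condition}

This is a form of the spectral stability used to analyze the field dynamics~\cite{CE22,CCC25}.

\begin{theorem}[Decay under thinning]\label{thm:decay}
Assume Condition~\ref{cond:stable}. Let $g$ satisfy $\E[g(X)\one[T\subseteq X]]=0$ for all $|T|\le r$. Then for every $t\in(0,1)$,
\[
 \E\big[\E[g(X)\mid Y_t]^2\big]\le\exp\Big(-(r+1)\int_t^1\frac{\omega(u)}u\,du\Big)\,\E g(X)^2 .
\]
\end{theorem}

We first set up notation. Let $\mathcal K$ be the family of subsets of sets in the support of $\mu$. For $S\in\mathcal K$ and $t\in[0,1)$, define
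\[
 z_S=\sum_{X\supseteq S}\mu(X)(1-t)^{|X\setminus S|},\qquad
 w_S=\sum_{X\supseteq S}\mu(X)g(X)(1-t)^{|X\setminus S|},\qquad
 M_S=\frac{w_S}{z_S}.
\]
Then $z_S>0$, $\Pr[Y_t=S]=t^{|S|}z_S$, and $M_S=\E[g(X)\mid Y_t=S]$ for $t>0$. The quantity to be bounded is
\[
 F(t)=\sum_{S\in\mathcal K}t^{|S|}z_SM_S^2 .
\]

\begin{lemma}[Differential inequality]\label{lem:ode}
Under Condition~\ref{cond:stable}, for every $g$ and every $t\in(0,1)$,
\[
 (F')^2\le F\cdot\Big(F''+\frac{F'}t+\frac{\kappa(t)}{1-t}F'\Big).
\]
\end{lemma}

\begin{proof}
Sums over $(S,i)$ range over $i\notin S$ with $S+i\in\mathcal K$. Inner products and norms of functions on $\mathcal K$ use the weights $t^{|S|}z_S$. Put
\[
 a_{S,i}=M_{S+i}-M_S,\qquad b_S=\frac1{z_S}\sum_iz_{S+i}\,a_{S,i},\qquad c_S=\frac1t\sum_{i\in S}a_{S-i,i}.
\]
Differentiating in $t$ gives $z_S'=-\sum_iz_{S+i}$ and $w_S'=-\sum_iw_{S+i}$. It follows that $M_S'=-b_S$ and $(z_SM_S^2)'=\sum_iz_{S+i}(M_S^2-2M_SM_{S+i})$. Differentiating the factors $t^{|S|}$ in $F$ contributes $\sum_{S,i}t^{|S|}z_{S+i}M_{S+i}^2$. Therefore
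\begin{equation}\label{eq:Fprime}
 F'=\sum_{S,i}t^{|S|}z_{S+i}\,a_{S,i}^2=\ip M{c-b}.
\end{equation}
The second equality comes from writing $a_{S,i}^2=M_{S+i}a_{S,i}-M_Sa_{S,i}$.

For second-order terms, write $\dbl{\xi}=\sum_{S,i,j}t^{|S|}z_{S+i+j}\,\xi(S,i,j)$. Here $(i,j)$ ranges over ordered pairs of distinct elements outside $S$ with $S+i+j\in\mathcal K$. Inside the brackets, abbreviate
\[
 a=a_{S,i},\qquad\tilde a=a_{S,j},\qquad e=M_{S+i+j}-M_{S+i}-M_{S+j}+M_S,
\]
so that $a_{S+j,i}=a+e$ and $a_{S+i,j}=\tilde a+e$. Let $Q=\dbl{a\tilde a}-\norm b^2$. Expanding the definitions gives
\[
 \norm c^2=F'/t+\dbl{(a+e)(\tilde a+e)},\qquad \ip cb=\dbl{a(\tilde a+e)}=\dbl{\tilde a(a+e)}.
\]
Hence $\norm{c-b}^2=F'/t+\dbl{e^2}-Q$. Next we differentiate the three factors of each summand in~\eqref{eq:Fprime}, using $a_{S,i}'=b_S-b_{S+i}$:
\[
 F''=\dbl{(a+e)^2}-\dbl{a^2}+2\norm b^2-2\dbl{a(\tilde a+e)}=\dbl{e^2}-2Q .
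\]
Together, these identities give
\begin{equation}\label{eq:cb}
 \norm{c-b}^2=F''+F'/t+Q .
\end{equation}

It remains to bound $Q$. Given $Y_t=S$, the set $I=X\setminus S$ contains $i$ with probability $(1-t)z_{S+i}/z_S$. It contains two distinct elements $i,j$ with probability $(1-t)^2z_{S+i+j}/z_S$. So, with the variance and expectation conditioned on $Y_t=S$,
\[
 (1-t)^2Q=\sum_St^{|S|}z_S\Big(\Var\Big(\sum_{i\in I}a_{S,i}\Big)-\E\sum_{i\in I}a_{S,i}^2\Big)\le\kappa(t)(1-t)F'.
\]
The lemma follows from this bound, \eqref{eq:cb}, and the Cauchy--Schwarz inequality applied to~\eqref{eq:Fprime}, since $\norm M^2=F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
We may assume $\E g^2>0$. If $S$ is maximal subject to $\mu(S)g(S)\neq0$, then $w_S=\mu(S)g(S)$. Thus $F>0$ on $(0,1)$. Expanding $(1-t)^{|X\setminus S|}$ gives
\[
 w_S=\sum_{T\subseteq U\setminus S}(-t)^{|T|}\,\E\big[g(X)\one[S\cup T\subseteq X]\big]=O\big(t^{\max\{0,\,r+1-|S|\}}\big)\qquad(t\to0).
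\]
So $F(t)=O(t^{r+1})$. The function $F$ is rational and has no pole in $[0,1)$. Therefore $\vartheta(t)=tF'(t)/F(t)$ tends, as $t\to0$, to the order of vanishing of $F$ at $0$, which is at least $r+1$. By Lemma~\ref{lem:ode},
\[
 \vartheta'=\frac{F'+tF''}F-\frac{t(F')^2}{F^2}\ge-\frac{\kappa(t)}{1-t}\,\vartheta .
\]
Hence $\vartheta/\omega$ is nondecreasing, and $(\ln F)'(u)\ge(r+1)\omega(u)/u$ on $(0,1)$. Integrate from $t$ to $t'<1$, use $F(t')\le\E g^2$, and let $t'\to1$.
\end{proof}

\section{Low-Degree Approximation under Gibbs Distributions}

We now pair Theorem~\ref{thm:decay} with estimators for circuits. In this section, norms and inner products are those of $L^2(\mu)$.

\subsection{The Hard-Core Model via Random Subcubes}

\begin{theorem}[Low-degree approximation from stability]\label{thm:hcapprox}
Let $\mu$ be a hard-core distribution with fugacity $\lambda$ on a graph of maximum degree at most $\Delta$, where $\Delta\ge1$. Suppose that Condition~\ref{cond:stable} holds with $\omega(1)>0$. Then every $f\in\AC(d,s)$ satisfies
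\[
 \deg_\mu(f,\eps)\le\frac{40(1+2\lambda\Delta)}{\omega(1)}\,B\ln(2/\eps).
\]
\end{theorem}

Identify $f:\{0,1\}^V\to\{\pm1\}$ with its multilinear extension to $\R^V$, and let $\partial_Sf$ be its mixed partial derivative in the variables of $S$. The following estimate holds at every fugacity.

\begin{lemma}[Derivatives along occupied vertices]\label{lem:hcmoment}
Let $\theta=1/(2+4\lambda\Delta)$. Every $f\in\AC(d,s)$ satisfies
\[
 \E_{X\sim\mu}\sum_{S\subseteq X}(\theta\gamma)^{|S|}\big(\partial_Sf(X)\big)^2\le2 .
\]
\end{lemma}

\begin{proof}
Let $a=1/(1+2\lambda\Delta)$. Given $X$, form a set $C$ by including each vertex of $X$ with probability $a$ and each other vertex with probability $a\lambda$, independently. Let $R$ be the set of vertices of $C$ that have no neighbor in $C\cup X$. The joint probability of $(X,C)$ is proportional to
\[
 \one[X\text{ is independent}]\cdot(a\lambda)^{|C|}\,\big(\lambda(1-a)\big)^{|X\setminus C|}\,(1-a\lambda)^{n-|C\cup X|}.
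\]
The pair $(C,X\setminus C)$ determines $R$ and every factor except the indicator. The indicator does not depend on $X\cap R$, because the vertices of $R$ are isolated in $G[C\cup X]$. Consequently, given $(C,X\setminus C,X\setminus R)$, the set $X\cap R$ is a uniform subset of $R$.

Under this conditioning, $f$ restricts to a function $h\in\AC(d,s)$ on $\{0,1\}^R$. For uniform $y\subseteq R$, the derivative $\partial_Sh(y)$ does not depend on $y_S$, and its second moment is $4^{|S|}\sum_{T\supseteq S}\widehat h(T)^2$. By Lemma~\ref{lem:product},
\[
 \E_y\sum_{S\subseteq y}\gamma^{|S|}(\partial_Sh(y))^2=\sum_S(2\gamma)^{|S|}\sum_{T\supseteq S}\widehat h(T)^2=\sum_T(1+2\gamma)^{|T|}\widehat h(T)^2\le2 .
\]
Averaging gives $\E\sum_{S\subseteq X\cap R}\gamma^{|S|}(\partial_Sf(X))^2\le2$. Finally, if $S\subseteq X$, then $S$ is independent and $N(S)$ is disjoint from $X$. Since $a\lambda\Delta\le1/2$,
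\[
 \Pr[S\subseteq R\mid X]=a^{|S|}(1-a\lambda)^{|N(S)|}\ge(a/2)^{|S|}=\theta^{|S|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hcapprox}]
Let $r$ be the integer part of the claimed bound, and let $g$ be the residual of $f$ after projection onto $\mathcal P_r$. Set $t=1/(1+\theta\gamma)$ and $v(Y_t)=f(Y_t/t)$. For $i\in X$, let $\xi_i$ indicate that $i\in Y_t$. Taylor expansion about $X$ gives
\[
 v(Y_t)=\sum_{S\subseteq X}\partial_Sf(X)\prod_{i\in S}(\xi_i/t-1).
\]
Given $X$, the variables $\xi_i/t-1$ are independent, with mean $0$ and variance $(1-t)/t=\theta\gamma$. Thus $\E[v(Y_t)\mid X]=f(X)$, and $\E v(Y_t)^2\le2$ by Lemma~\ref{lem:hcmoment}. Since $\omega(u)\ge\omega(1)$, Theorem~\ref{thm:decay} and~\eqref{eq:pairing} yield
\[
 \norm g^2\le2\,t^{\omega(1)(r+1)}\le2\exp\big(-\theta\gamma\,\omega(1)(r+1)/2\big)\le\eps.\qedhere
\]
\end{proof}

\subsection{General Graphical Models via Random Components}

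\begin{theorem}[Low-degree approximation from spectral independence]\label{thm:siapprox}
Under the assumptions of Theorem~\ref{thm:si}, every $f\in\AC(d,s)$ satisfies
\[
 \deg_\mu(f,\eps)\le(1+\kappa)(16\Delta)^{1+\kappa}\big\lceil20B\ln(6/\eps)\big\rceil .
\]
\end{theorem}

For $C\subseteq V$, let $\mathsf E_C$ be conditional expectation given $x_{V\setminus C}$. Write $S\sqsubseteq R$ if $S$ is a union of components of $G[R]$, and in that case define
\[
 D_S=\prod_{C\in\comp(S)}(\mathrm{Id}-\mathsf E_C),\qquad f_{R,S}=D_S\prod_{C\in\comp(R\setminus S)}\mathsf E_C\,f .
\]
Given $x_{V\setminus R}$, the measure $\mu$ is a product over $\comp(R)$, and $\mathsf E_C$ averages over the coordinate $C$. So these operators commute, and $f=\sum_{S\sqsubseteq R}f_{R,S}$ is the Efron--Stein decomposition on each such fiber. In particular, for fixed $R$ the terms are orthogonal, and $f_{R,S}$ depends only on the spins in $(V\setminus R)\cup S$. The proof below uses the fact that $D_S$ does not depend on $R$.

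Write $R\sim p$ if $R$ contains each vertex independently with probability $p$. The next lemma does not use spectral independence.

\begin{lemma}[Counting vertices in place of components]\label{lem:weighted}
Every $f\in\AC(d,s)$ satisfies
\[
 \E_{R\sim1/(8\Delta)}\sum_{S\sqsubseteq R}(1+\gamma)^{|S|}\norm{f_{R,S}}^2\le2 .
\]
\end{lemma}

\begin{proof}
For $S\sqsubseteq R$ we have $\norm{D_Sf}^2=\sum_{T:\,S\subseteq T\sqsubseteq R}\norm{f_{R,T}}^2$. Also $\Pr_{R\sim p}[S\sqsubseteq R]=p^{|S|}(1-p)^{|N(S)|}$. Hence, for any weights $y_C$ on connected sets, expanding the product gives
\begin{equation}\label{eq:density}
 \E_{R\sim p}\sum_{T\sqsubseteq R}\norm{f_{R,T}}^2\prod_{C\in\comp(T)}(1+y_C)
 =\sum_{S\subseteq V}p^{|S|}(1-p)^{|N(S)|}\norm{D_Sf}^2\prod_{C\in\comp(S)}y_C .
\end{equation}

First take $p=1/(2\Delta)$ and $y_C=\gamma$. On each fiber, an input predicate of $f$ is either constant or a predicate of one block $x_C$. So the left side is at most $2$ by Lemma~\ref{lem:product}. Since $(1-p)^{|N(S)|}\ge2^{-|S|}$, we get
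\begin{equation}\label{eq:DS}
 \sum_{S\subseteq V}(4\Delta)^{-|S|}\,\gamma^{|\comp(S)|}\norm{D_Sf}^2\le2 .
\end{equation}
Now take $p=1/(8\Delta)$ and $y_C=(1+\gamma)^{|C|}-1\le\gamma2^{|C|}$. The left side of~\eqref{eq:density} is the quantity in the lemma, and the right side is bounded term by term by the sum in~\eqref{eq:DS}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:siapprox}]
Put $\delta=1/(16\Delta)$, $c=\delta^{1+\kappa}/(1+\kappa)$, $k=\lceil20B\ln(6/\eps)\rceil$ and $r=\lfloor k/c\rfloor$. Let $g$ be the residual of $f$ after projection onto $\mathcal P_r$.

\emph{Decay.} Encode $x$ as the set $\{(v,x_v):v\in V\}\subseteq V\times[q]$. All these sets have size $n$. Thinning therefore reveals $x_O$ for an independent set of positions $O\sim t$, and the conditional law is a pinning of $\mu$. A variance is at most the second moment, so Definition~\ref{def:si} gives Condition~\ref{cond:stable} with $\kappa(t)=\kappa$ and $\omega(t)=(1-t)^\kappa$. Theorem~\ref{thm:decay} then gives
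\begin{equation}\label{eq:erasure}
 \E_{O\sim1-\delta}\norm{\E[g\mid x_O]}^2\le e^{-c(r+1)}\norm g^2\le e^{-k}\norm g^2 .
\end{equation}

\emph{The estimator.} Draw $R\sim2\delta$, $K\sim1/2$ and $x\sim\mu$ independently. Then $O=(V\setminus R)\cup K$ satisfies $O\sim1-\delta$. Define
\[
 f_R^{\le k}=\sum_{S\sqsubseteq R,\ |S|\le k}f_{R,S},\qquad
 v=\sum_{S\sqsubseteq R,\ |S|\le k}2^{|S|}\,\one[S\subseteq K]\,f_{R,S}(x).
\]
The variable $v$ is a function of $(R,K,x_O)$, and its average over $K$ is $f_R^{\le k}(x)$. By orthogonality for fixed $R$ and $K$,
\[
 \E v^2=\E_R\sum_{S\sqsubseteq R,\ |S|\le k}2^{|S|}\norm{f_{R,S}}^2\le2^k .
\]
So~\eqref{eq:erasure} and Cauchy--Schwarz give $\E_R\ip{f_R^{\le k}}g=\E[v\,g(x)]\le(2/e)^{k/2}\norm g$.

\emph{The truncation error.} Lemma~\ref{lem:weighted} gives $\E_R\norm{f-f_R^{\le k}}^2\le2(1+\gamma)^{-k}$. Since $\norm g^2=\ip fg$, we conclude that
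\[
 \norm g\le(2/e)^{k/2}+\sqrt2\,(1+\gamma)^{-k/2}.
\]
As $1+\gamma\le e/2$, this implies $\norm g^2\le6(1+\gamma)^{-k}\le6e^{-\gamma k/2}\le\eps$.
\end{proof}

\section{Applications}

\subsection{The Hard-Core Model}

\begin{lemma}[Stability of the hard-core model]\label{lem:stable}
The hard-core distribution satisfies Condition~\ref{cond:stable}
\begin{enumerate}
\item with $\omega(1)\ge\eta$, under the assumptions of Theorem~\ref{thm:eig};
\item with $\omega(1)\ge(\eta/2)^{O(1)}$, under the assumptions of Theorem~\ref{thm:hc}.
\end{enumerate}
\end{lemma}

We deduce the learning theorems first and prove the lemma afterwards. Note that for $\Delta\ge3$,
\begin{equation}\label{eq:eight}
 (\Delta-1)\lambda_c(\Delta)=\Big(1+\frac1{\Delta-2}\Big)^{\Delta}\le8 .
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:hc} and~\ref{thm:eig}]
The degree bounds follow from Lemma~\ref{lem:stable} and Theorem~\ref{thm:hcapprox}. For Theorem~\ref{thm:hc} we also use $\lambda\Delta\le12$, which follows from~\eqref{eq:eight}. Theorem~\ref{thm:kkms} gives the learners.
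\end{proof}

The proof of Lemma~\ref{lem:stable} uses two known variance bounds.

\begin{theorem}[{\cite[proof of Theorem~1]{CLV20}}]\label{thm:clv}
There is an absolute constant $K_0$ such that, for all $\Delta\ge3$ and $\delta\in(0,1)$, the hard-core model with $\lambda\le(1-\delta)\lambda_c(\Delta)$ on any graph of maximum degree at most $\Delta$ is $(K_0/\delta)$-spectrally independent.
\end{theorem}

The second bound is the one behind the mixing results of~\cite{CCC25,GJM26}. We include a proof by the Bochner method of~\cite{BCDP06}.

\begin{lemma}\label{lem:bochner}
Suppose that the adjacency matrix $A_G$ has least eigenvalue at least $-1-\alpha$, where $\alpha\ge0$ and $\lambda\alpha<1$. Then a hard-core sample $I$ satisfies $(1-\lambda\alpha)\Var(\sum_{v\in I}c_v)\le\E\sum_{v\in I}c_v^2$ for all $c\in\R^V$.
\end{lemma}

\begin{proof}
Call $v\notin I$ \emph{addable} if $I+v$ is independent; then $\mu(I+v)=\lambda\mu(I)$. For a function $\varphi$, put $a_v(I)=\varphi(I+v)-\varphi(I)$ if $v$ is addable, and $a_v(I)=0$ otherwise. The operator
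\[
 \mathcal L\varphi(I)=\sum_{v\in I}a_v(I-v)-\lambda\sum_va_v(I)
\]
is self-adjoint in $L^2(\mu)$, with quadratic form $\mathcal E(\varphi)=\lambda\,\E\sum_va_v^2$. Its kernel consists of the constants.

Let $\sum^*$ range over ordered pairs $(u,v)$ of distinct, nonadjacent, addable vertices. For such a pair put $e=a_v(I+u)-a_v(I)=a_u(I+v)-a_u(I)$. Expanding the square and shifting $I$ gives
\begin{align*}
 \E(\mathcal L\varphi)^2
 &=\mathcal E(\varphi)+\lambda^2\,\E\Big[{\sum}^*\big((a_v+e)(a_u+e)-2a_v(a_u+e)\big)+\Big(\sum_va_v\Big)^2\Big]\\
 &=\mathcal E(\varphi)+\lambda^2\,\E\Big[{\sum}^*e^2+a^{\top}(A_G+\mathrm{Id})a\Big]\ \ge\ (1-\lambda\alpha)\,\mathcal E(\varphi).
\end{align*}
So every nonzero eigenvalue of $\mathcal L$ is at least $1-\lambda\alpha$, and $(1-\lambda\alpha)\Var\varphi\le\mathcal E(\varphi)$. For $\varphi(I)=\sum_{v\in I}c_v$ we have $\mathcal E(\varphi)=\E\sum_{v\in I}c_v^2$.
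\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Given $Y_t=S$, the set $X\setminus S$ follows the hard-core model with fugacity $(1-t)\lambda$ on the subgraph induced by $V\setminus(S\cup N(S))$. Passing to an induced subgraph does not increase the maximum degree or decrease the least eigenvalue.

In the first case, Lemma~\ref{lem:bochner} allows $\kappa(t)=\frac{(1-t)\lambda\alpha}{1-(1-t)\lambda\alpha}$. Integration gives $\omega(1)=1-\lambda\alpha\ge\eta$.

In the second case, $(1-t)\lambda\le(1-\max\{t,\eta\})\lambda_c(\Delta)$. For $t\le15/16$ we take $\kappa(t)=K_0/\max\{t,\eta\}$, by Theorem~\ref{thm:clv}. For $t>15/16$ we apply Lemma~\ref{lem:bochner} with $\alpha=\Delta-1$. By~\eqref{eq:eight} we have $(1-t)\lambda\alpha\le8(1-t)\le1/2$, so we may take $\kappa(t)=16(1-t)$. Therefore
\[
 \int_0^1\frac{\kappa(t)}{1-t}\,dt\le16K_0\big(1+\ln(1/\eta)\big)+1.\qedhere
\]
\end{proof}

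\subsection{Bounded-Degree Spin Systems}

\begin{proof}[Proof of Theorem~\ref{thm:si}]
Combine Theorems~\ref{thm:siapprox} and~\ref{thm:kkms}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
By Theorem~\ref{thm:si}, it suffices that each model be $\kappa$-spectrally independent with $\kappa$ independent of the graph. This is proved for colorings in~\cite{Liu21,BCC22}, for the monomer--dimer model in~\cite{CLV21}, and for antiferromagnetic two-spin systems in~\cite{CLV20}. The monomer--dimer model is a Gibbs distribution on the line graph, which has maximum degree at most $2\Delta-2$.

In the last case, put $b=(1-\eta)/(2\Delta)$. Changing one neighbor of $v$ changes the conditional log-odds at $v$ by at most $2\ln\frac1{1-b}$. It therefore changes the conditional marginal by at most $\frac12\ln\frac1{1-b}\le b$. So all row and column sums of the Dobrushin matrix are at most $1/2$, which implies $O(1)$-spectral independence~\cite{Liu21,BCC22}.
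\end{proof}

\section{Degree Lower Bound beyond the Uniqueness Threshold}

This section proves Theorem~\ref{thm:lower}. We build a hard system of local constraints, rewrite it as a quadratic energy, and realize the energy with phase gadgets. Here $\OR$ takes values in $\{0,1\}$. Each step uses the following fact, which holds by linearity.
\begin{quote}
$(\star)$\quad Let $X,Y$ be random vectors. Suppose that for each set of at most $r$ coordinates of $Y$, their joint law given $X$ is a function of a fixed set of at most $r'$ coordinates of $X$. If $p$ has degree at most $r$, then $\E[p(Y)\mid X]$ agrees almost surely with a polynomial in $X$ of degree at most $r'$.
\end{quote}

\subsection{A Hard System of Local Constraints}

\begin{lemma}\label{lem:csp}
There is an absolute constant $c_0\in(0,1)$ with the following property. For every large $m$ there is a satisfiable system of constraints on $\poly(m)$ bits, in which each constraint involves at most $28$ bits and each bit occurs in $O(1)$ constraints. If $\sigma$ is a uniform solution and $x$ denotes its first $m$ bits, then
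\[
 \E|\OR(x)-p(\sigma)|\ge1/6\qquad\text{whenever }\deg p\le c_0\sqrt m .
\]
\end{lemma}

\begin{proof}
\emph{The distribution of $x$.} By~\cite{NS94}, there is $c_0\in(0,1)$ such that no polynomial of degree at most $r=\lfloor c_0\sqrt m\rfloor$ is within $1/3$ of $\OR$ on all of $\{0,1\}^m$. By linear programming duality, there is $\psi:\{0,1\}^m\to\R$ with
\[
 \sum_x|\psi(x)|\le1,\qquad\sum_x\psi(x)\OR(x)\ge\tfrac13,\qquad\sum_x\psi(x)P(x)=0\quad\text{whenever }\deg P\le r .
\]
After averaging over coordinate permutations, $\psi$ is symmetric. Put $W(x)=\lceil2^m|\psi(x)|\rceil\le2^m$.

Let $z=(x,w^1,\dots,w^m)$, where each $w^j\in\{0,1\}^m$. Call $z$ \emph{accepted} if the integer with binary expansion $w^1\oplus\dots\oplus w^m$ is less than $W(x)$. For a uniform accepted $z$, the probability of $x$ is proportional to $W(x)$. It is at least $|\psi(x)|/2$, because $\sum_xW(x)\le2^{m+1}$. Hence, for $\deg P\le r$,
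\begin{equation}\label{eq:orhard}
 \E|\OR(x)-P(x)|\ge\frac12\sum_x\psi(x)\big(\OR(x)-P(x)\big)\ge\frac16 .
\end{equation}
Given $x$, any $m-1$ of the strings $w^j$ are uniform and independent. Since $r<m$, the law of any $r$ bits of $z$ given $x$ depends on at most $r$ bits of $x$.

\emph{The constraints.} Every bit of $W(x)$ is a symmetric function. Symmetric functions, parities and comparisons have fan-in-two formulas of depth $O(\log m)$, and hence so does acceptance. By Barrington's theorem~\cite{Bar89}, there are $L=\poly(m)$, indices $i_1,\dots,i_L$ and maps $g_t:\{0,1\}\to S_5$ such that
\[
 z\text{ is accepted}\iff g_1(z_{i_1})\cdots g_L(z_{i_L})=1 .
\]
By adding trivial factors, we may assume that every bit of $z$ is read. In particular $L>r$.

Introduce bits $y_1,\dots,y_L$, and require $y_t=y_{t'}$ whenever $t$ and $t'$ are consecutive reads of the same bit of $z$. Then $y_t=z_{i_t}$ for a unique $z$. We list first one copy of each $x_i$.

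Next take the grid on $\{0,\dots,L\}^2$, whose top row consists of the vertices $(t,0)$. Orient its edges rightwards and downwards, and label each by an element of $S_5$. A label is stored in seven bits, constrained to be a valid code, and a reversed edge carries the inverse label. We require that
\begin{enumerate}
\item the edge from $(t-1,0)$ to $(t,0)$ has label $g_t(y_t)$;
\item every edge on the other three sides has label $1$;
\item the product of the labels around each unit square is $1$.
\end{enumerate}
These constraints obey the stated bounds on arity and occurrences.

By the third requirement, there is a unique map $\varphi$ from grid vertices to $S_5$ such that $\varphi(0,0)=1$ and each edge $u\to v$ has label $\varphi(u)^{-1}\varphi(v)$. The first two requirements say that $\varphi(t,0)=g_1(y_1)\cdots g_t(y_t)$ and that $\varphi=1$ on the other three sides. These are compatible exactly when $z$ is accepted. Thus a uniform solution consists of a uniform accepted $z$, together with independent uniform values of $\varphi$ at the interior vertices.

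\emph{Locality.} Fix at most $r$ grid edges, and consider the connected components that they form. Given $z$, the labels of distinct components are independent. If a component avoids the top row, then the law of its labels does not depend on $z$.

Suppose that a component with $j$ edges meets the top row. It misses the bottom row because $j<L$, and its columns form an interval $[a,b]$ with $b-a\le j$. Multiply $\varphi$ on this component from the left by $\varphi(a,0)^{-1}$. The labels are unchanged, and the interior values remain independent and uniform. A top vertex $(t,0)$ now has value $g_{a+1}(y_{a+1})\cdots g_t(y_t)$. A vertex on the left side occurs only if $a=0$, and then has value $1$. A vertex on the right side occurs only if $b=L$, and then has value $\varphi(a,0)^{-1}\varphi(L,0)=g_{a+1}(y_{a+1})\cdots g_L(y_L)$. So the law of the labels of this component depends only on $y_{a+1},\dots,y_b$, which are at most $j$ bits of $z$.

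It follows that the law of any $r$ bits of $\sigma$ given $z$ depends on at most $r$ bits of $z$. Applying $(\star)$ twice shows that $P(x)=\E[p(\sigma)\mid x]$ has degree at most $r$ whenever $p$ does. Jensen's inequality and~\eqref{eq:orhard} finish the proof.
\end{proof}

\subsection{From Constraints to a Quadratic Energy}

\begin{lemma}\label{lem:energy}
There is an absolute integer constant $D$ such that, for every large $m$, there are $m\le N\le\poly(m)$ and a function $H(h)=H_0+\sum_{u<v}J_{uv}h_uh_v$ on $\{\pm1\}^N$ with the following properties.
\begin{enumerate}
\item The coefficients are integers, $H\ge0$, and $\sum_v|J_{uv}|\le D$ for each $u$, where $J_{vu}=J_{uv}$.
\item The zero set of $H$ is a disjoint union $\mathcal Z\cup(-\mathcal Z)$ with $\mathcal Z\ne\emptyset$. Every zero has exactly $N/2$ entries equal to $+1$.
\item If $h$ is uniform on $\mathcal Z$ and $x_i=(1+h_i)/2$ for $i\le m$, then $\E|\OR(x)-p(h)|\ge1/6$ whenever $\deg p\le c_0\sqrt m/28$.
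\end{enumerate}
\end{lemma}

\begin{proof}
Compute each constraint of Lemma~\ref{lem:csp} by its own constant-size circuit of AND and NOT gates, and introduce a bit for each gate. Give a gate $y=a\wedge b$ the penalty $ab-2(a+b)y+3y$. Give a gate $y=\neg a$ the penalty $(a+y-1)^2$, and give the output $y$ the penalty $1-y$. On Boolean inputs, each penalty is nonnegative and vanishes exactly when its requirement holds. Let $P_j$ be the total penalty of the $j$th constraint.

Take a spin $h_a$ for each bit $a$, and a reference spin $\tau_j$ for each constraint. In $4P_j$, replace each bit $a$ by $(1+\tau_jh_a)/2$. The result has integer coefficients, and each of its nonconstant terms is a product of two spins. Sum these expressions and add $\sum_j(1-\tau_j\tau_{j+1})$, taken over consecutive constraints. Finally, give each spin $u$ introduced so far a twin $\bar u$, and add $1+h_uh_{\bar u}$; this is the balancing idea of~\cite{CGG16}. The resulting function $H$ has the first property.

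At a zero of $H$, all reference spins agree and twins are opposite. Let $\mathcal Z$ be the set of zeros whose reference spins are $+1$. Since $H(-h)=H(h)$, the other zeros form $-\mathcal Z$. The set $\mathcal Z$ is in bijection with the solutions $\sigma$, and each coordinate of $h\in\mathcal Z$ is a function of at most $28$ bits of $\sigma$. This gives the second property, and the third follows from Lemma~\ref{lem:csp}.
\end{proof}

\subsection{Putting Things Together}

Write the spins of the model in Theorem~\ref{thm:lower} as $0$ and $1$. Its edge interaction matrix $A$ is $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}\beta&1\\1&\beta\end{smallmatrix}\right)$, so $\det A<0$. We use the gadget of Sly~\cite{Sly10}, which was extended to the whole non-uniqueness regime of both models in~\cite{GGS14,GSV16}. The formulation follows~\cite[Definition~6]{CGG16}.

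\begin{theorem}[Phase gadget~\cite{Sly10,GGS14,GSV16,CGG16}]\label{thm:gadget}
For either model in Theorem~\ref{thm:lower}, there are constants $0<q^-<q^+<1$ and $C$ such that the following holds. For every integer $t\ge1$ and every $\xi\in(0,1/2)$, there is a graph $\Gamma$ with at most $(t/\xi)^C$ vertices and maximum degree at most $\Delta$. It has disjoint sets $T^+,T^-$ of $t$ \emph{terminals} each, all of degree at most $\Delta-1$. Each configuration on $\Gamma$ is assigned a \emph{phase} in $\{\pm\}$. Under the Gibbs distribution $\mu_\Gamma$, for each phase $h$:
\begin{enumerate}
\item the probability $\pi(h)$ of phase $h$ is at least $(\xi/t)^C$;
\item given phase $h$, every assignment $\tau$ to the terminals has probability between $(1-\xi)Q^h(\tau)$ and $(1+\xi)Q^h(\tau)$. Here $Q^h$ is the product law in which the spins in $T^+$ have mean $q^h$ and the spins in $T^-$ have mean $q^{-h}$.
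\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The graph and the DNF.} Let $m$ be large, and take $H$ from Lemma~\ref{lem:energy}. Set
\[
 K=N^2,\qquad\ell=\Big\lceil\frac{2\ln(12m)}{(q^+-q^-)^2}\Big\rceil,\qquad t=DK+\ell,\qquad\xi=\frac1{10N}.
\]
Take a copy $\Gamma_u$ of the gadget for each $u\in[N]$, and reserve $\ell$ terminals of $T_u^+$. For each pair $u<v$, add $K|J_{uv}|$ \emph{links}, each consisting of two edges. If $J_{uv}>0$, one edge joins $T_u^+$ to $T_v^+$ and the other joins $T_u^-$ to $T_v^-$. If $J_{uv}<0$, they join $T_u^+$ to $T_v^-$ and $T_u^-$ to $T_v^+$. We choose the new edges to form a matching that avoids the reserved terminals. The resulting graph has maximum degree at most $\Delta$. Let $\mu$ be its Gibbs distribution.

Let $f_0\in\{0,1\}$ indicate that, for some $i\le m$, at least $\ell(q^++q^-)/2$ of the reserved terminals of $\Gamma_i$ have spin $1$. This is a monotone DNF with at most $m2^\ell=\poly(m)$ terms.

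\emph{An ideal distribution.} For a configuration $\sigma$, let $\sigma_u$, $\tau_u$ and $h_u$ be its restriction to $\Gamma_u$, its terminal spins there, and its phase there. Define
\[
 \tilde\mu(\sigma)\propto\prod_u\pi(h_u)\,Q^{h_u}(\tau_u)\,\mu_\Gamma(\sigma_u\mid h_u,\tau_u)\prod_{\text{link edges }ab}A(\sigma(a),\sigma(b)).
\]
Replacing each $Q^{h_u}(\tau_u)$ by $\mu_\Gamma(\tau_u\mid h_u)$ gives $\mu$. Hence $\mu\ge\big(\frac{1-\xi}{1+\xi}\big)^N\tilde\mu\ge\tilde\mu/2$ pointwise.

For signs $a,b$, let $w_{ab}>0$ be the expectation of $A$ at two independent spins with means $q^a$ and $q^b$. Then $w_{++}w_{--}-w_{+-}^2=(q^+-q^-)^2\det A<0$, so $\rho=w_{++}w_{--}/w_{+-}^2$ lies in $(0,1)$. Averaged over the terminal spins, a link between $u$ and $v$ contributes $w_{++}w_{--}$ if $J_{uv}h_uh_v>0$, and $w_{+-}^2$ otherwise. Under $\tilde\mu$, the phase vector $h$ therefore has probability proportional to
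\[
 \rho^{KH(h)/2}\prod_u\pi(h_u).
\]
All zeros of $H$ have the same weight $(\pi(+)\pi(-))^{N/2}\ge e^{-O(N\log N)}$. All other phase vectors together have weight at most $\rho^{K/2}=e^{-\Omega(N^2)}$. Thus $\tilde\mu(h\in\mathcal Z)\ge1/3$ for large $m$. Let $\nu$ be $\tilde\mu$ conditioned on $h\in\mathcal Z$. Then $h$ is uniform on $\mathcal Z$ under $\nu$, and
\begin{equation}\label{eq:dominate}
 \mu\ge\nu/6\quad\text{pointwise.}
\end{equation}

\emph{Degree analysis.} Under $\nu$ and given $h$, the endpoint pairs of the link edges and the unmatched terminals are mutually independent. The law of each depends only on the phases of the one or two gadgets that contain it. Given also all terminal spins, the $\sigma_u$ are independent, with laws $\mu_\Gamma(\cdot\mid h_u,\tau_u)$. So the law of any $r$ spins given $h$ depends only on the phases of their gadgets and of the gadgets linked to those. These are at most $(D+1)r$ coordinates of $h$.

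Let $\deg p\le c_0\sqrt m/(28(D+1))$, and put $x_i=(1+h_i)/2$. By $(\star)$, Jensen's inequality and Lemma~\ref{lem:energy},
\[
 \E_\nu|\OR(x)-p(\sigma)|\ge\E_\nu\big|\OR(x)-\E_\nu[p(\sigma)\mid h]\big|\ge\frac16 .
\]
Given $h$, the reserved terminals of $\Gamma_i$ are independent with mean $q^{h_i}$. Hoeffding's inequality gives
\[
 \nu\big(f_0\ne\OR(x)\big)\le m\exp\big(-\ell(q^+-q^-)^2/2\big)\le\frac1{12}.
\]
Hence $\E_\nu|f_0-p|\ge1/12$, and $\E_\mu|f_0-p|\ge1/72$ by~\eqref{eq:dominate}. For the $\{\pm1\}$-valued function $f=2f_0-1$, the bound becomes $1/36$.

Finally, the graph and the DNF both have size at most $m^{C'}$ for a constant $C'$. Given a large $n$, take $m=\lfloor n^{1/C'}\rfloor$ and pad the graph with isolated vertices. Averaging a polynomial over their spins increases neither its degree nor its error. The theorem follows with $c=1/(3C')$.
\end{proof}

\end{document}
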